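\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The expansion for the overlap function beyond all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $1/N$ expansion of the second moment of the overlap in the Sherrington--Kirkpatrick model without external field, at any fixed $0<\beta<1$. Let $A=\frac14(\beta^{-2}-\beta^2)+\log\beta$, the large deviation cost of moving the top eigenvalue of a GOE matrix to $\beta+1/\beta$. We prove that the $k$-th coefficient has modulus at most $k!\,(A-o(1))^{-k}$, and that the first $\lfloor AN\rfloor$ terms give the second moment with an error at most $e^{-N(A-o(1))}$. Both bounds persist when the disorder is weighted by the phase $(Z_N/\E Z_N)^{is}$. The growth rate of the coefficients is attained for almost every real $s$; equality at $s=0$ itself is left open. We also prove that the partition function has a complex zero of modulus at most $\beta$ with probability $e^{-N(A+o(1))}$.
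\end{abstract}

\section{Introduction}

\subsection{SK model}

Let $(g_{i,j})_{i<j}$ be independent standard Gaussian variables. The energy of $\sigma\in\Sigma_N=\{-1,1\}^N$ and the partition function at $z\in\mathbb C$ are
\[
H(\sigma)=\frac1{\sqrt N}\sum_{1\le i<j\le N}g_{i,j}\sigma_i\sigma_j,\qquad Z_N(z)=\sum_{\sigma\in\Sigma_N}e^{zH(\sigma)} .
\]
Throughout, $0<\beta<1$ does not depend on $N$. The bracket $\langle\cdot\rangle$ averages over independent configurations $\sigma^1,\sigma^2,\dots$ with law $e^{\beta H(\sigma)}/Z_N(\beta)$, and $\nu(f)=\E\langle f\rangle$. The overlap function is $R_{a,b}=N^{-1}\sum_i\sigma^a_i\sigma^b_i$. We put
\[
W(z)=\frac{Z_N(z)}{\E Z_N(z)}=2^{-N}e^{-z^2(N-1)/4}Z_N(z),\qquad
\nu^s(f)=\E\big[W(\beta)^{is}\langle f\rangle\big]\quad(s\in\mathbb R).
\]
Thus $\nu^0=\nu$. The function $s\mapsto\nu^s(R_{1,2}^2)$ is the Fourier transform of the measure that describes how $\nu(R_{1,2}^2)$ is shared among the values of $\log W(\beta)$.

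\subsection{Previous Results}

Answering a research problem of Talagrand \cite{Ta}, Bezerra obtained the following statement by the cavity method.

\begin{theorem}[\cite{Be}]\label{T:old}
There are numbers $c_k(\beta)$ such that, for each fixed $K$,
\[
\nu(R_{1,2}^2)=\sum_{k=1}^K\frac{c_k(\beta)}{N^k}+O\big(N^{-K-1/2}\big).
\]
\end{theorem}

The value $c_1=1/(1-\beta^2)$ is in \cite{Ta}, and $c_2=-\beta^2(1+\beta^2)/(1-\beta^2)^4$ is in \cite{BMRT}. Parisi, Ritort and Slanina \cite{PRS} had computed finite size corrections with replicas.

Theorem~\ref{T:old} does not control the dependence on $K$. So it does not say how many terms to use for a given $N$, how accurate the result is, or what limits the accuracy. By Lipatov's heuristic \cite{Li}, one expects these questions to be decided by an exponentially rare event. Our aim is to find its exponent. The edge of the GOE spectrum is a natural candidate, since it describes the overlap at $\beta=1$ \cite{DH}. For a fixed $\beta<1$, however, one has to exclude cheaper mechanisms that would come from the discreteness of the spins.

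The complex zeros of $Z_N$ enter the problem. Bencs, Liu and Regts \cite{BLR} bounded their number in $\{|z|\le\beta\}$ with Jensen's formula. This disc is now known to be free of zeros with probability tending to one; see \cite{HLMM,Kl}. To our knowledge, the exponential rate of the exceptional event had not been determined.

\subsection{Replicas}

We write $\Av$ for the average over independent uniform signs. Since $\E H(\sigma^a)H(\sigma^b)=\frac12(NR_{a,b}^2-1)$, we have
\begin{equation}\label{E:moment}
\E\prod_{a=1}^mW(w_a)=\Av\exp\Big(\sum_{a<b}\frac{w_aw_b}2\,(NR_{a,b}^2-1)\Big).
\end{equation}
All Taylor coefficients of \eqref{E:moment} are nonnegative, because $NR_{a,b}^2-1$ is a positive combination of products of signs.

For complex $n\ne1$ let
\[
X_n(z)=W(z)^n\Big(1+\frac{2}{(n-1)z}\,\frac{W'(z)}{W(z)}\Big).
\]
Here $W^n=e^{n\log W}$, with the logarithm real on the real axis. As $W(0)=1$ and $W'(0)=0$, the function $X_n$ is holomorphic near $0$. Gaussian integration by parts at $z=\beta$ gives $\E[W^{n-1}W']=\frac12(n-1)\beta\,\E[W^n(N\langle R_{1,2}^2\rangle-1)]$. Hence
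\begin{equation}\label{E:X}
N\nu^s(R_{1,2}^2)=\E X_{is}(\beta).
\end{equation}

\subsection{Some notations}

We denote by $[z^q]f$ a Taylor coefficient, by $\|Q\|$ the Frobenius norm, and we put $(D)_k=D(D+1)\cdots(D+k-1)$. Constants $C,c$ never depend on $N$ or $k$.

Let $\mathbf e=((a_1,b_1),\dots,(a_d,b_d))$ be a list of pairs of labels. We call $\kappa(\mathbf e)$ the joint cumulant of the products $\epsilon_{a_i}\epsilon_{b_i}$, where the $\epsilon_a$ are independent uniform signs. We call $\gamma(\mathbf e)$ the same cumulant for standard Gaussian variables. The list has $2d$ slots. A perfect matching of the slots is \emph{cyclic} if it forms a single cycle together with the $d$ given pairs. By Wick's formula, $\gamma(\mathbf e)$ is the number of cyclic matchings that join only equal labels.

For a symmetric matrix $Q$ with zero diagonal, the part of degree $d$ of $\log\Av\exp(\sum_{a<b}Q_{ab}\epsilon_a\epsilon_b)$ is
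\begin{equation}\label{E:V}
V_d(Q)=\frac1{2^dd!}\sum_{\mathbf e}\kappa(\mathbf e)\prod_{i=1}^dQ_{a_ib_i}.
\end{equation}
We have $V_1=0$ and $V_2=\frac12\sum_{a<b}Q_{ab}^2$. With $\gamma$ in place of $\kappa$, the right side of \eqref{E:V} equals $\tr Q^d/(2d)$ for every symmetric $Q$.

Take $n_1$ labels of type $1$ and $n_2$ labels of type $2$. Put $w_a=z_j$ if $a$ has type $j$, where $|z_j|<1$. Let $\mathcal E$ be the linear functional given by Wick's rule with
\[
\mathcal E(Q_{ab}Q_{cd})=y_{ab}\mathbf 1_{\{a\ne b\}}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),\qquad y_{ab}=\frac{w_aw_b}{1-w_aw_b}.
\]
Define $\mu_0=1$ and, for $k\ge1$,
\begin{equation}\label{E:mu}
\mu_k=\sum_{v=1}^{2k}\frac1{v!}\sum_{\substack{d_1,\dots,d_v\ge3\\ d_1+\dots+d_v=2k+2v}}\mathcal E\big(V_{d_1}\cdots V_{d_v}\big).
\end{equation}
Each term depends on its labels only through their types and their coincidences. So $\mu_k$ is a polynomial in $n_1,n_2$, and this defines it for complex $n_1,n_2$. With $\psi(x)=-\frac12(\log(1-x)+x)$, set
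\[
F_k=\mu_k\exp\Big(\tbinom{n_1}2\psi(z_1^2)+n_1n_2\psi(z_1z_2)+\tbinom{n_2}2\psi(z_2^2)\Big).
\]
For $k\ge1$, $F_k$ vanishes at $z_1=z_2=0$ to order at least $2k+2$.

\begin{proposition}\label{P:formal}
For all $N$ and all complex $n_1,n_2$,
\[
\E\big[W(z_1)^{n_1}W(z_2)^{n_2}\big]=\sum_{k\ge0}N^{-k}F_k
\]
as formal power series in $z_1,z_2$, where $\E$ acts on each Taylor coefficient.
\end{proposition}

We write $F_k(n,z)$ for the case $n_2=0$. This function is even in $z$, and it is constant in $z$ when $n\in\{0,1\}$. Therefore
\[
\Phi_k(n,z)=F_k(n,z)+\frac2{n(n-1)z}\,\partial_zF_k(n,z)
\]
is holomorphic on $\mathbb C\times\{|z|<1\}$. As formal power series, $\E X_n(z)=\sum_kN^{-k}\Phi_k(n,z)$. In view of \eqref{E:X} we define
\[
c_k(\beta,s)=\Phi_{k-1}(is,\beta),\qquad k\ge1.
\]
For instance, $\mu_1=\frac12\binom n3y^3-\frac14\binom n2y^2$ with $y=z^2/(1-z^2)$. At $s=0$ this gives back the value of $c_2$ quoted above.

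\subsection{Contributions}

Let
\[
A(\beta)=\frac14\Big(\frac1{\beta^2}-\beta^2\Big)+\log\beta=\frac12\int_2^{\beta+1/\beta}\sqrt{u^2-4}\,du .
\]
The top eigenvalue of a GOE matrix with limiting spectrum $[-2,2]$ exceeds $\beta+1/\beta$ with probability $e^{-NA(\beta)+o(N)}$ \cite{BDG}. All our results rest on the next estimate.

\begin{lemma}\label{L:main}
Given $0<\beta<1$ and $n_0,\eps>0$, there is $C$ such that
\[
|F_k|\le C\,k!\,\big(e^\eps/A(\beta)\big)^k
\]
for all $k\ge0$, $|n_1|,|n_2|\le n_0$ and $|z_1|,|z_2|\le\beta$.
\end{lemma}

\begin{theorem}\label{T:main}
Fix $0<\beta<1$ and write $A=A(\beta)$. Then $c_k(\beta,0)=c_k(\beta)$, and the following holds for every $s_0>0$.
\begin{itemize}
\item[(a)] Uniformly in $|s|\le s_0$, and in particular for $\nu=\nu^0$,
\[
\Big|\nu^s(R_{1,2}^2)-\sum_{k=1}^{\lfloor AN\rfloor}\frac{c_k(\beta,s)}{N^k}\Big|\le e^{-NA+o(N)} .
\]
\item[(b)] We have
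\[
\lim_{k\to\infty}\Big(\frac1{k!}\max_{|s|\le s_0}|c_k(\beta,s)|\Big)^{1/k}=\frac1A .
\]
\item[(c)] The inequality $\limsup_k(|c_k(\beta,s)|/k!)^{1/k}\le1/A$ holds for every real $s$. It is an equality for all $s$ outside a set of Hausdorff dimension zero, which may depend on $\beta$.
\end{itemize}
\end{theorem}

Part (b) shows in what sense the exponent in (a) is optimal. For large $k$ and every $N$, the $k$-th term has supremum over $|s|\le s_0$ at least $k!/((A+\eps)N)^k\ge e^{-(A+\eps)N}$. So two consecutive truncations of high order cannot both do better uniformly in $s$, however small $s_0$ is. We expect equality in (c) at the single point $s=0$, but we do not prove it.

The same exponent governs the event that the Taylor series of $\log Z_N$ for one sample has radius of convergence at most $\beta$.

\begin{theorem}\label{T:zeros}
For every $0<\beta<1$,
\[
\lim_{N\to\infty}\frac1N\log\PP\big(Z_N(z)=0\text{ for some }|z|\le\beta\big)=-A(\beta).
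\]
\end{theorem}

Section~2 proves that $|\kappa|\le\gamma$. This is the reason why discrete spins create no cheaper mechanism. Section~3 treats an integer number of replicas. Section~4 proves Lemma~\ref{L:main} by comparing a complex number of Ising replicas with a fixed integer number of Gaussian ones. There the inequality $|\kappa|\le\gamma$ is used once for the replicas and once for the sites; the symmetry between the two was observed by Bocharov \cite{Bo}. Section~5 controls Taylor polynomials of degree proportional to $N$, a scale which also appears in the random matrix expansions of \cite{CGH}. The last two sections prove the theorems.

\section{A Result on Cumulants}

\begin{proposition}\label{P:cumulant}
For every list of pairs $\mathbf e$, we have $|\kappa(\mathbf e)|\le\gamma(\mathbf e)$.
\end{proposition}

\begin{proof}
If $a_i=b_i$ for some $i$, one of the products is constant. Then $\kappa=\gamma=1$ when $d=1$, and $\kappa=0$ when $d\ge2$. So we may regard the pairs as the edges of a multigraph without loops.

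For a set $I$ of edges and vertices $u,v$, let $M_{uv}(I)$ be the joint cumulant of $\epsilon_u\epsilon_v$ and of the products indexed by $I$. Let $\Gamma_{uv}(I)$ be the number of walks from $u$ to $v$ that use each edge of $I$ exactly once and no other edge. Cutting a cycle at the first pair shows that $\gamma(\mathbf e)=\Gamma_{a_1b_1}(\{2,\dots,d\})$. It is thus enough to prove $|M_{uv}(I)|\le\Gamma_{uv}(I)$. We use induction on $|I|$.

For $I=\emptyset$ both sides equal $\delta_{uv}$. Let $I\neq\emptyset$. If $u=v$, then $M_{uv}(I)=0$. If $u\ne v$ and no edge of $I$ contains $u$, then $M_{uv}(I)=0$ by the symmetry $\epsilon_u\to-\epsilon_u$. Otherwise, choose an edge $j=\{u,w\}$ in $I$ and put $I'=I\setminus\{j\}$.

Let $\Av_t$ be the normalized average with weight $\exp(\sum_{i\in I}t_i\epsilon_{a_i}\epsilon_{b_i})$. Since $\epsilon_u^2=1$,
\[
\partial_{t_j}\Av_t(\epsilon_u\epsilon_v)=\Av_t(\epsilon_w\epsilon_v)-\Av_t(\epsilon_u\epsilon_w)\Av_t(\epsilon_u\epsilon_v).
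\]
Differentiating once in each of the other variables at $t=0$ gives
\[
M_{uv}(I)=M_{wv}(I')-\sum_{K\subset I'}M_{uw}(K)\,M_{uv}(I'\setminus K).
\]
By induction,
\[
|M_{uv}(I)|\le\Gamma_{wv}(I')+\sum_{K\subset I'}\Gamma_{uw}(K)\,\Gamma_{uv}(I'\setminus K).
\]
Among the walks counted by $\Gamma_{uv}(I)$, the first term counts those whose first step crosses $j$ from $u$ to $w$. The sum counts those that cross $j$ from $w$ to $u$. These two classes are disjoint.
\end{proof}

Let $|Q|$ be the matrix of the moduli of the entries of $Q$. By \eqref{E:V}, $|V_d(Q)|\le\tr|Q|^d/(2d)$. In particular, an Ising partition function does not vanish when $|Q|$ has spectral radius less than one. The closest earlier result that we know is that of Patel, Regts and Stam \cite{PaRS}. On graphs of maximal degree $\Delta$ they obtain a zero-free disc of radius $(1-O(\Delta^{-1/2}))/\Delta$, also by comparison with closed walks. Here we cannot afford a loss in the constant.

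If $Q$ is $m\times m$, then $|Q|$ is real, symmetric and traceless. So its squared eigenvalues are at most $(1-1/m)\|Q\|^2$, and
\begin{equation}\label{E:Vbound}
|V_d(Q)|\le\frac1{2d}\Big(1-\frac1m\Big)^{(d-2)/2}\|Q\|^d,\qquad d\ge2 .
\end{equation}

\section{The case of an integer number of replicas}

\begin{proof}[The proof of Proposition~\ref{P:formal}]
The Taylor coefficients of both sides are polynomials in $n_1,n_2$, so we may assume that these are nonnegative integers. Treat $x_{ab}=w_aw_b$ as independent variables, and give the $Q_{ab}$, $a<b$, independent centered Gaussian laws of variances $x_{ab}/N$. By \eqref{E:moment}, the left side is $\prod_{a<b}e^{-x_{ab}/2}$ times the expectation of
\[
\Av\exp\Big(N\sum_{a<b}Q_{ab}R_{a,b}\Big)=\exp\Big(N\sum_{d\ge2}V_d(Q)\Big),
\]
taken term by term. The factor $e^{NV_2}$ produces $\prod_{a<b}(1-x_{ab})^{-1/2}$ and changes the variances to $y_{ab}/N$. A product of $v$ of the remaining factors $NV_d$, of total degree $2p$, then carries the power $N^{v-p}$. Collecting the terms with $p-v=k$ gives \eqref{E:mu}.
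\end{proof}

In this section and the next one we put
\[
x=\beta^2,\quad y=\frac x{1-x},\quad r=1-x,\quad \lambda=\frac{r^2}{4y},\quad\varphi=\sum_{d\ge3}\frac{r^d}{2d}.
\]
Since $\varphi=-\frac12\log x-\frac r2-\frac{r^2}4$, a direct computation gives
\begin{equation}\label{E:A}
\lambda-\varphi=A(\beta)=:A .
\end{equation}

Take $n_1=m\ge2$, $n_2=0$ and $D=m(m-1)/4$. Let $\E_\omega$ be the uniform average over the real symmetric $m\times m$ matrices $\omega$ with zero diagonal and $\|\omega\|=1$. At $z=\beta$ we have $\mathcal E\|Q\|^{2p}=(4y)^p(D)_p$. In polar coordinates, \eqref{E:mu} becomes
\begin{equation}\label{E:polar}
\mu_k=\sum_{v}\frac{(4y)^{k+v}(D)_{k+v}}{v!}\,\E_\omega\,[t^{2k}]\Big(\sum_{d\ge3}V_d(\omega)t^{d-2}\Big)^v .
\end{equation}
This is an identity between polynomials in $y$.

\begin{proposition}\label{P:upper}
For each integer $m\ge2$ there is $C$ such that, for $k\ge1$ and $|z|\le\beta$,
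\[
|F_k(m,z)|\le Ck^{D}\,k!\,\Big(\frac{m-1}{mA}\Big)^k .
\]
\end{proposition}

\begin{proof}
We have $|z^2/(1-z^2)|\le y$. Use \eqref{E:Vbound} in \eqref{E:polar}, and bound a coefficient of a series with positive terms by evaluating the series at $t=r$. This gives
\[
|\mu_k|\le\Big(1-\frac1m\Big)^k\sum_{v\ge0}\frac{(D)_{k+v}\,\varphi^v}{v!\,\lambda^{k+v}}
=\Big(1-\frac1m\Big)^k\frac{(D)_k}{\lambda^k}\Big(1-\frac\varphi\lambda\Big)^{-k-D}.
\]
We conclude by \eqref{E:A}.
\end{proof}

\begin{proposition}\label{P:lower}
For every $\eps>0$ there is an integer $m$ such that
\[
\liminf_{k\to\infty}\big(|\Phi_k(m,\beta)|/k!\big)^{1/k}\ge\frac1{A+\eps}.
\]
\end{proposition}

\begin{proof}
For $|t|<1$ put
\[
h_\omega(t)=1-4y\sum_{d\ge3}V_d(\omega)t^{d-2},\qquad S_\omega(t)=\frac{t^2h_\omega(t)}{4y}.
\]
Let $h_*,S_*$ be the same functions with $1/(2d)$ in place of $V_d(\omega)$. By \eqref{E:Vbound}, $|1-h_\omega|\le\varphi/\lambda<1$ on $\{|t|\le r\}$. Summing over $v$ in \eqref{E:polar} gives $\mu_k=(D)_k(4y)^k\E_\omega[t^{2k}]h_\omega^{-k-D}$. Differentiating in $y$, we obtain
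\[
\Phi_k(m,\beta)=\frac{F_0(m,\beta)\,(D)_k}{Dx(1-x)}\,\E_\omega J_k(\omega),\qquad
J_k(\omega)=\frac1{2\pi i}\oint_{|t|=r}\Big(\frac{k+D}{h_\omega}-Dr\Big)\frac{dt}{t\,S_\omega^k\,h_\omega^{D}} .
\]
Let $\Delta(\omega)=\min_{|t|=r}|S_\omega(t)|-A$. It is nonnegative by \eqref{E:A}, and
\begin{equation}\label{E:Jfar}
|J_k(\omega)|\le C_mk\,(A+\Delta(\omega))^{-k}.
\end{equation}
Neither $J_k$ nor $\Delta$ changes when $\omega$ is replaced by $-\omega$, so we may assume $V_3(\omega)\ge0$.

We claim that $\Delta(\omega)\to0$ forces $h_\omega\to h_*$ locally uniformly, and uniformly in $m$. The sequences $(V_d(\omega))_d$ lie in the compact set $\prod_d[-\frac1{2d},\frac1{2d}]$. For a limit point $(v_d)$, equality holds in the triangle inequality at some $|t|=r$. This means that $v_dt^{d-2}=r^{d-2}/(2d)$ for all $d\ge3$. The case $d=3$ gives $t=r$, and the claim follows.

Now $S_*'(t)=\frac t2\big(\frac1x-\frac1{1-t}\big)$. Thus $S_*(r)=A$, $S_*'(r)=0$ and $S_*''(r)<0$. Moreover, $t=r$ is the only minimum of $|S_*|$ on the circle $|t|=r$. Hence there are $\Delta_0,c>0$, independent of $m$, with the following property. If $\Delta(\omega)\le\Delta_0$, then $S_\omega$ has a real critical point $t_\omega$ near $r$, and
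\[
|S_\omega(t_\omega e^{i\theta})|\ge(1+c\theta^2)S_\omega(t_\omega),\qquad|\theta|\le\pi .
\]
Laplace's method on the circle $|t|=t_\omega$ applies uniformly in these $\omega$. For $k\ge k_0(m)$ it gives
\begin{equation}\label{E:Jnear}
J_k(\omega)\ge c_m\sqrt k\,S_\omega(t_\omega)^{-k}>0 .
\end{equation}

We may suppose $\eps<\Delta_0$. Let $\omega_m$ have all its off-diagonal entries equal and positive. As $m\to\infty$, the moments of $\sum_{a<b}(\omega_m)_{ab}\epsilon_a\epsilon_b$ tend to those of $(\xi^2-1)/2$, with $\xi$ standard Gaussian. So $V_d(\omega_m)\to1/(2d)$. For a large fixed $m$, we therefore have $\Delta(\omega)\le\Delta_0$ and $S_\omega(t_\omega)\le A+\eps$ in a neighborhood of $\omega_m$. By \eqref{E:Jfar} and \eqref{E:Jnear},
\[
\E_\omega J_k\ge c'_m(A+\eps)^{-k}-C_mk(A+\Delta_0)^{-k},
\]
and the result follows.
\end{proof}

\section{The proof of Lemma~\ref{L:main}}

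\textit{Step 1: sums over labels.}
Consider a multigraph with $f$ vertices and $E$ edges, loops being allowed. Each vertex has a type, and each edge joins vertices of the same type. Let $w$ be a function on the sets of edges, with $|w|\le1$. Give each vertex a label of its type, in all possible ways, and put
\[
\mathcal S=\sum_{\text{labelings}}w(\{\text{edges whose ends have equal labels}\}).
\]
Then $\mathcal S$ is a polynomial in $n_1,n_2$, and for every $h>0$,
\begin{equation}\label{E:labels}
|\mathcal S|\le h^f(1+2/h)^E\qquad\text{for all complex }|n_1|,|n_2|\le h .
\end{equation}

We prove this by deletion and contraction, as for the chromatic polynomial. The case $E=0$ is clear, and a loop can be removed by redefining $w$. For any other edge $e$, write
\[
w(Y)=w(Y\setminus e)+\mathbf 1_{\{e\in Y\}}\big(w(Y\cup e)-w(Y\setminus e)\big).
\]
The first term gives a sum of the same kind with $e$ deleted. The second gives a sum with $e$ contracted and a weight bounded by $2$. By induction, the total has modulus at most $(h^f+2h^{f-1})(1+2/h)^{E-1}$, which is \eqref{E:labels}.

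\medskip
\noindent\textit{Step 2: comparison with Gaussian replicas.}
For a complex sequence $u=(u_d)_{d\ge2}$ let
\[
P_p(u)=\mathcal E\,[t^{2p}]\exp\Big(\sum_{d\ge2}u_dt^dV_d(Q)\Big),
\]
a polynomial in $n_1,n_2$. Take integers $L\ge3$, $\ell\ge0$ and $m\ge2n_0$, and suppose that $u_d=\ell$ for all $d>L$. Let $\Xi$ be an $m\times m$ symmetric centered Gaussian matrix with $\E\,\Xi_{ab}\Xi_{cd}=y(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. Put $\bar u_1=\ell$, and $\bar u_d=\ell+|u_d-\ell|$ for $d\ge2$. We claim that, for $|n_j|\le n_0$ and $|z_j|\le\beta$,
\begin{equation}\label{E:comparison}
|P_p(u)|\le e^{4Lp/m}\;\E\,[t^{2p}]\exp\Big(\sum_{d\ge1}\bar u_dt^d\,\frac{\tr\Xi^d}{2d}\Big).
\end{equation}

For integer $n_1,n_2$, introduce $\ell$ sites carrying independent signs $\epsilon_i^a$. The exponential in $P_p(u)$ equals
\begin{equation}\label{E:split}
\Av\exp\Big(\frac t2\sum_{i=1}^\ell\sum_{a,b}Q_{ab}\epsilon^a_i\epsilon^b_i\Big)\cdot\exp\Big(\sum_{d=2}^L(u_d-\ell)t^dV_d(Q)\Big).
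\end{equation}
The exponential in \eqref{E:comparison} is given by the same expression, with $Q$ replaced by $\Xi$, the signs by Gaussian variables, $\kappa$ by $\gamma$ in \eqref{E:V}, and $u_d-\ell$ by its modulus. We expand both expressions and compare them term by term.

A term of \eqref{E:split} has some factors $Q_{ab}\epsilon_i^a\epsilon_i^b$, whose sites $i$ we fix. It also has factors $V_{d_1},\dots,V_{d_v}$ with $d_j\le L$. Altogether $Q$ occurs $2p$ times, so there are $4p$ slots whose labels are summed. We decompose this sum in three stages.

\begin{itemize}
\item Wick's rule gives a sum over matchings $\pi$ of the slots. They are obtained by pairing the occurrences of $Q$, with two orientations for each pair. Labels agree along $\pi$, and each of the $p$ pairs has a weight $y_{ab}\mathbf 1_{\{a\ne b\}}$, of modulus at most $y$.

\item In each factor $V_d$ write $\kappa=(\kappa/\gamma)\gamma$, with $0/0=0$, and expand the last $\gamma$ as a sum over cyclic matchings. Call $\pi'$ the union of these matchings. Labels agree along $\pi'$, and $|\kappa/\gamma|\le1$ by Proposition~\ref{P:cumulant}.

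\item The graph $\pi\cup\pi'$ consists of closed strands and open strands, each with a single label. An open strand with label $a$ ends at two slots attached to sites $i,i'$, and it carries the product $\epsilon^a_i\epsilon^a_{i'}$. Expand the average of all these products in cumulants. A cumulant involving two different labels vanishes by independence. We get a sum over the partitions $\Pi$ of the open strands. The label is constant on each block $B$, and $B$ has weight $\kappa(\mathbf e_B)$, where $\mathbf e_B$ is the list of the pairs of \emph{sites} of its strands.
\end{itemize}

Fix $\pi,\pi',\Pi$. The closed strands and the blocks of $\Pi$ will be called faces; let $f$ be their number. The factor $\prod_B\kappa(\mathbf e_B)$ does not depend on the labels. By Proposition~\ref{P:cumulant} again, its modulus is at most $\prod_B\gamma(\mathbf e_B)$.

It remains to sum a weight of modulus at most $y^p$ over the labelings of the faces. Fix the types of the faces, in one of $2^f$ ways. The weight then depends only on the equalities of labels within at most
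\[
p+\sum_{j=1}^v\binom{d_j}2\le Lp
\]
prescribed pairs of faces, and pairs of different types can be dropped. We may now let $n_1,n_2$ be complex. By \eqref{E:labels} with $h=m/2$, the contribution of $(\pi,\pi',\Pi)$ has modulus at most
\[
e^{4Lp/m}\,y^pm^f\prod_B\gamma(\mathbf e_B).
\]
In the Gaussian expression, the same decomposition gives exactly $y^pm^f\prod_B\gamma(\mathbf e_B)$. This proves \eqref{E:comparison}.

Now use $|\tr\Xi|\le\sqrt m\,\|\Xi\|$ and $|\tr\Xi^d|\le\|\Xi\|^d$ for $d\ge2$. We also have $\E\|\Xi\|^{2p}=(4y)^p(D')_p$, with $D'=m(m+1)/4$. Evaluating the resulting positive series at $t=r$, we obtain
\begin{equation}\label{E:Pbound}
|P_p(u)|\le e^{4Lp/m}\,\frac{(D')_p}{\lambda^p}\exp\Big(\ell\sqrt m+\sum_{d\ge2}\frac{\bar u_dr^d}{2d}\Big).
\end{equation}

\medskip
\noindent\textit{Step 3: interpolation in the number of sites.}
Let $U_p(\xi,\ell)$ be the value of $P_p(u)$ when $u_2=0$, $u_d=\xi$ for $3\le d\le L$, and $u_d=\ell$ for $d>L$. By \eqref{E:mu},
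\[
\mu_k=\sum_{v=1}^{2k}[\xi^v]\,U_{k+v}(\xi,\xi).
\]
Fix $v$, put $p=k+v\le3k$, and let $|\xi|=v/\varphi$. Below, the constants $C_\beta$ depend only on $\beta$. For integer $\ell\ge0$, \eqref{E:Pbound} gives
\[
|U_p(\xi,\ell)|\le(D')_p\lambda^{-p}\exp\big(v+4Lp/m+C_\beta\ell\sqrt m\big).
\]
As a polynomial in $\ell$, $U_p$ has degree at most $M=\lfloor6k/L\rfloor$. Newton's interpolation formula at the nodes $0,\dots,M$ yields
\[
|U_p(\xi,\xi)|\le2^M\binom{\lceil|\xi|\rceil+M}M\max_{\ell=0,\dots,M}|U_p(\xi,\ell)| .
\]
The prefactor is at most $\exp(C_\beta k(\log L)/L)$. Choose $m=\lceil L^{3/2}\rceil$, with $L$ so large that $m\ge2n_0$. Cauchy's estimate then gives
\[
\big|[\xi^v]U_p(\xi,\xi)\big|\le e^{C_\beta kL^{-1/4}}\,\frac{(D')_p}{\lambda^p}\Big(\frac{e\varphi}v\Big)^v .
\]
Finally, $(D')_p\le Cp^{D'}p!$ and $(e/v)^v\le e\sqrt v/v!$, while by \eqref{E:A},
\[
\sum_{v\ge0}\frac{(k+v)!\,\varphi^v}{v!\,\lambda^{k+v}}=\frac{\lambda\,k!}{A^{k+1}} .
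\]
Hence $|\mu_k|\le Ck^{D'+1}e^{C_\beta kL^{-1/4}}k!\,A^{-k}$ for $k\ge1$. We fix $L$ with $C_\beta L^{-1/4}<\eps$. The exponential factor in $F_k$ is bounded, so the lemma is proved. \qed

\section{The Taylor series of one sample}

From now on, write $\beta=e^{-\tau/2}$ and
\[
I(t)=\tfrac12(\sinh t-t),\qquad\Lambda(u)=\sup_{t\ge0}\big(ut-I(t)\big),\qquad\alpha=I'(\tau).
\]
Then $A=I(\tau)$ and $\Lambda(\alpha)=\alpha\tau-A$.

Let $(f_k)_{k\ge0}$ be holomorphic functions on the unit disc or bidisc. We call the sequence \emph{admissible} if $f_k$ vanishes at the origin to order at least $2k$, and if it satisfies the bound of Lemma~\ref{L:main} for every $\beta<1$ and $\eps>0$. By that lemma, Cauchy's estimates and the continuity of $A$, the sequences $F_k$, $\partial_{n_1}\partial_{n_2}F_k$ and $\Phi_k$ are admissible, uniformly for bounded replica numbers. By Proposition~\ref{P:upper}, so is $(m/(m-1))^kF_k(m,\cdot)$. We denote by $f_{k,q}$ the coefficient in $f_k$ of a given monomial of total degree $q$.

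\begin{proposition}\label{P:sum}
Let $(f_k)$ be admissible, and let $N\to\infty$ through real values.
\begin{itemize}
\item[(a)] Uniformly for bounded $q/N$,
\[
\sum_k|f_{k,q}|N^{-k}\le\exp\big(N\Lambda(q/2N)+o(N)\big).
\]
\item[(b)] In one variable, with $P=\lceil2\alpha N\rceil$ and $K=\lfloor AN\rfloor$,
\[
\Big|\sum_{q\le P}\beta^q\sum_kf_{k,q}N^{-k}-\sum_{k<K}f_k(\beta)N^{-k}\Big|\le e^{-NA+o(N)} .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Since $f_{k,q}=0$ for $2k>q$, only bounded values of $k/N$ occur. Define $t_k\ge0$ by $I(t_k)=k/N$. Given $\eta>0$, let $t$ be the first multiple of $\eta$ larger than $t_k$. It takes finitely many values, and $NI(t)\ge k$. We apply admissibility at the radius $e^{-t/2}$, Stirling's formula and Cauchy's estimate. For all $q$ this gives
\begin{equation}\label{E:term}
|f_{k,q}|N^{-k}\le C_\eta\exp\big(\eta N-NI(t_k)+q(t_k+\eta)/2\big).
\end{equation}
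Part (a) follows.

The difference in (b) is made of the terms $\pm f_{k,q}\beta^qN^{-k}$ with $k\ge K$, $q\le P$, or with $k<K$, $q>P$. For $k<K$, admissibility at the radius $\sqrt\beta$ bounds such a term by $e^{CN}\beta^{q/2}$. So the terms with $q>C_1N$ are negligible for a large constant $C_1$, independent of $\eta$.

There are $O(N^2)$ other terms, and for each of them $(q/2-\alpha N)(t_k-\tau)\le o(N)$. By \eqref{E:term}, each is at most
\[
\exp\big(-N[I(t_k)-\alpha(t_k-\tau)]+C\eta N+o(N)\big).
\]
The bracket is at least $I(\tau)=A$ by convexity. Let $\eta\to0$.
\end{proof}

Write $W(z)=\sum_qW_qz^q$ and $\log W(z)=\sum_qL_qz^q$. Propositions~\ref{P:formal} and~\ref{P:sum}(a), applied to the monomial $z_1^qz_2^q$, give
\begin{equation}\label{E:L2}
\E L_q^2+\E\big|[z^q]W^n\big|^2\le e^{N\Lambda(q/N)+o(N)},
\end{equation}
uniformly for bounded $q/N$ and $n$.

\begin{proposition}\label{P:W}
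For every $\delta>0$,
\[
\PP\Big(\max_{|z|\le\beta}|W(z)|>e^{\delta N}\Big)\le e^{-NA+o(N)}.
\]
\end{proposition}

\begin{proof}
By \eqref{E:moment} and the nonnegativity of its coefficients,
\[
\E W_q^2\le[t^q]\Av e^{tNR_{1,2}^2/2}\le[t^q](1-t)^{-1/2}\le1 .
\]
Hence $\sum_{q\ge\alpha N}|W_q|\beta^q$ exceeds $1$ with probability at most $Ce^{-\alpha\tau N}\le Ce^{-NA}$. It remains to show that, uniformly in $q<\alpha N$,
\begin{equation}\label{E:Wq}
\PP\big(\beta^q|W_q|>e^{\delta N/2}\big)\le e^{-NA+o(N)} .
\end{equation}

Put $G(u)=u\tau-\Lambda(u)$. Then $G(0)=0$ and $G(\alpha)=A$. The function $G'=\tau-(I')^{-1}$ is convex and vanishes at $\alpha$. So $G'(\theta\alpha+(1-\theta)u)\le(1-\theta)G'(u)$ for $0\le\theta\le1$. Integrating over $0\le u\le\alpha$ gives
\begin{equation}\label{E:G}
G(\theta\alpha)\ge\big(1-(1-\theta)^2\big)A .
\end{equation}

Let $m$ be even. The nonnegativity of the coefficients of \eqref{E:moment} gives $\E W_q^m\le[z^{mq}]\E W(z)^m$. Apply Proposition~\ref{P:sum}(a) to $(m/(m-1))^kF_k(m,\cdot)$, with $mN/(m-1)$ in place of $N$. With $\alpha_m=(m-1)q/(2N)$, we get
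\[
\E(\beta^qW_q)^m\le\exp\Big(-\frac{mN}{m-1}\,G(\alpha_m)+o(N)\Big).
\]
Fix an even $m_0\ge2A/\delta$. Let $m$ be the largest even integer in $[2,m_0]$ with $\alpha_m\le\alpha$.

If $m=m_0$, then \eqref{E:Wq} follows from Markov's inequality and $G(\alpha_m)\ge0$. If $m<m_0$, then $\alpha_m/\alpha>(m-1)/(m+1)$. By \eqref{E:G},
\[
G(\alpha_m)\ge\Big(1-\frac4{(m+1)^2}\Big)A\ge\frac{m-1}m\,A ,
\]
and Markov's inequality again gives \eqref{E:Wq}.
\end{proof}

Let $\rho$ be the smallest modulus of a zero of $W$. For $0<\delta\le\infty$, let $\rho_\delta$ be the largest radius not exceeding $\min(\rho,1)$ such that $|\log W(z)|\le\delta N$ for $|z|<\rho_\delta$. Put $\tau_\delta=-2\log\rho_\delta$ and $H^*=\max_\sigma|H(\sigma)|$. A union bound gives $\PP(H^*>tN)\le2^{N+1}e^{-t^2N}$.

\begin{proposition}\label{P:radius}
For all $0<\beta<1$ and $0<\delta\le\infty$,
\[
\PP(\rho_\delta\le\beta)\le e^{-NA(\beta)+o(N)}.
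\]
\end{proposition}

\begin{proof}
We start with $\delta=\infty$. Fix $\beta<\beta_1<\beta_2<1$ and $\delta'>0$. By Proposition~\ref{P:W}, outside an event of probability at most $e^{-NA(\beta_2)+o(N)}$, we have $H^*\le N^2$ and $|W|\le e^{\delta'N}$ on $\{|z|\le\beta_2\}$. Assume this, and assume $\rho\le\beta$.

By Jensen's formula, $W$ has at most $M=\lceil\delta'N/\log(\beta_2/\beta_1)\rceil$ zeros in $\{|z|\le\beta_1\}$. Since $|2^{-N}Z_N(z)|\le e^{H^*|z|}$, it has at most $eH^*t$ zeros in any disc $\{|z|\le t\}$. Hadamard's factorization gives $qL_q=-\sum_\zeta\zeta^{-q}$ for $q\ge3$, where $\zeta$ runs over all zeros. Those with $|\zeta|>\beta_1$ contribute at most $2eN^2\beta_1^{-q}$.

We use Tur\'an's second main theorem \cite[Chapter~5]{Mo}. If $w_1,\dots,w_M\in\mathbb C$ satisfy $\max_j|w_j|=1$, and $q_0\ge0$ is an integer, then
\[
\max_{q_0<q\le q_0+M}\Big|\sum_{j=1}^Mw_j^q\Big|\ge\Big(\frac M{8e(q_0+M)}\Big)^M .
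\]
Take $q_0=\lfloor\alpha N\rfloor$ and the numbers $\rho/\zeta$ with $|\zeta|\le\beta_1$, completed by zeros. The right side is at least $e^{-\eta N}$ for large $N$, where $\eta\to0$ as $\delta'\to0$. So, if $\delta'$ is small and $N$ is large, some $q\in(q_0,q_0+M]$ satisfies $|L_q|\ge\beta^{-q}e^{-2\eta N}$. By \eqref{E:L2} and Chebyshev's inequality,
\[
\PP(\rho\le\beta)\le e^{-NA(\beta_2)+o(N)}+\sum_{q_0<q\le q_0+M}e^{N\Lambda(q/N)-q\tau+4\eta N+o(N)} .
\]
Let $N\to\infty$, then $\delta'\to0$, then $\beta_2\to\beta$. This settles the case $\delta=\infty$.

Now let $\delta<\infty$. Suppose that $\rho>\beta_2$ and $|W|\le e^{\delta'N}$ on $\{|z|\le\beta_2\}$. The Borel--Carath\'eodory inequality gives $|\log W|\le2\delta'N/(\beta_2-\beta_1)$ on $\{|z|\le\beta_1\}$. For small $\delta'$ this implies $\rho_\delta>\beta$. Thus $\PP(\rho_\delta\le\beta)\le e^{-NA(\beta_2)+o(N)}$, and we let $\beta_2\to\beta$.
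\end{proof}

We record two consequences. First, let $u\ge0$ and let $\mathcal K\subset[0,\infty)$ be compact. Covering $\mathcal K$ by short intervals gives
\begin{equation}\label{E:laplace}
\E\big[e^{uN\tau_\delta};\,\tau_\delta\in\mathcal K\big]\le\exp\Big(N\max_{t\in\mathcal K}\big(ut-I(t)\big)+o(N)\Big).
\end{equation}
Second, let $\Omega=\{\tau_\delta\le t_0,\ H^*\le t_0N\}$. Given any $C_0$, there is $t_0$ such that, for every $\delta>0$ and all large $N$,
\begin{equation}\label{E:Omega}
\PP(\Omega^c)\le e^{-C_0N}.
\end{equation}

\section{The proof of Theorem~\ref{T:main}}

\begin{proof}[Part (a)]
Write $X=X_{is}$ and $P=\lceil2\alpha N\rceil$, and let $T=\sum_{q\le P}\beta^q[z^q]X$. All estimates below are uniform in $|s|\le s_0$. We apply Proposition~\ref{P:sum}(b) to $\Phi_k(is,\cdot)$. In view of \eqref{E:X}, it is then enough to prove
\begin{equation}\label{E:goal}
\E|X(\beta)-T|\le e^{-NA+o(N)} .
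\end{equation}

We have $|X(\beta)|\le C(N+H^*)$. Moreover,
\[
[z^q]X_n=[z^q]W^n+\frac{2(q+2)}{n-1}\cdot\frac{[z^{q+2}]W^n}n,
\]
and the last fraction is a polynomial in $n$. So \eqref{E:L2} and Cauchy's formula in $n$ give $\E|T|^2\le e^{CN}$. By \eqref{E:Omega} and the Cauchy--Schwarz inequality, we can fix $t_0$ such that $\Omega^c$ contributes at most $e^{-NA}$ to \eqref{E:goal}.

Let $\delta,\eta>0$ and work on $\Omega$. On the disc of radius $e^{-\eta/2}\rho_\delta$ we have $|X|\le CNe^{s_0\delta N}$. Therefore
\[
\beta^q\big|[z^q]X\big|\le CN\exp\big(s_0\delta N+q(\tau_\delta+\eta-\tau)/2\big).
\]
If $\tau_\delta+2\eta\le\tau$, the Taylor series converges to $X(\beta)$, and we sum this bound over $q>P$. If $\tau_\delta+2\eta>\tau$, we sum it over $q\le P$ and use $|X(\beta)|\le CN$. In both cases,
\[
|X(\beta)-T|\le CN^2\exp\big(s_0\delta N+\alpha N(\tau_\delta+2\eta-\tau)\big).
\]
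By \eqref{E:laplace} and the identity $\Lambda(\alpha)-\alpha\tau=-A$, the expectation on $\Omega$ is at most $\exp(-NA+(s_0\delta+2\alpha\eta)N+o(N))$. Letting $\delta,\eta\to0$ proves \eqref{E:goal}.

Admissibility also gives $|c_k(\beta,s)|\le Ck!(2/A)^k$. For fixed $K$ and $K<k\le AN$, the $k$-th term of the expansion is thus at most $C\sqrt k\,(2/e)^k(k/AN)^{K+1}$. These terms add up to $O(N^{-K-1})$. Hence the $c_k(\beta,s)$ are the coefficients of the asymptotic expansion of $\nu^s(R_{1,2}^2)$, and $c_k(\beta,0)=c_k(\beta)$.
\end{proof}

\begin{proof}[Parts (b) and (c)]
The upper bounds follow from the admissibility of $\Phi_k$. For the lower bounds we use three facts from potential theory; see \cite{Ra}.
\begin{itemize}
\item Let $u$ be the limit superior of a sequence of subharmonic functions that is locally uniformly bounded above. If $u\not\equiv-\infty$, its upper semicontinuous regularization $u^*$ is subharmonic and equals $u$ outside a polar set.
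\item A subharmonic function on $\mathbb C$ that is bounded above is constant.
\item Polar sets have Hausdorff dimension zero.
\end{itemize}
The functions
\[
u_k(n)=\frac1k\log\frac{A^k|\Phi_k(n,\beta)|}{k!}
\]
are subharmonic on $\mathbb C$ and locally uniformly bounded above. Let $u$ be their limit superior along any subsequence. Since $n_0$ is arbitrary in Lemma~\ref{L:main}, $u\le0$ on the whole plane. By Proposition~\ref{P:lower}, the supremum of $u$ over the positive integers is $0$. Hence $u^*\equiv0$, and $u=0$ outside a polar set.

Taking the full sequence proves (c). If (b) failed, then along some subsequence $u$ would be negative on the whole segment $[-is_0,is_0]$. This is impossible, because a segment is not polar.
\end{proof}

\section{The proof of Theorem~\ref{T:zeros}}

\begin{proof}
The upper bound is Proposition~\ref{P:radius} with $\delta=\infty$. For the lower bound, fix $\tau'>\tau$ and $\eps>0$. Put $\alpha'=I'(\tau')$ and $w=e^{\tau'}-1$, so that
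\begin{equation}\label{E:w}
\alpha'=\tfrac14w^2e^{-\tau'},\qquad I(\tau')=\tfrac12(w-\tau')-\alpha' .
\end{equation}
Let $p$ be the largest even integer not exceeding $\alpha'N$. For an integer $m$, let $Y=[z^{2p}]W(z)^m$. We bound $\E Y$ from below, and then bound $|Y|$ in terms of the nearest zero.

\medskip
\noindent\textit{Step 1: the mean of $Y$.} By \eqref{E:moment},
\[
\E Y=\frac1{p!}\Av\Big(\frac12\sum_{a<b}(NR_{a,b}^2-1)\Big)^p .
\]
Put $U_i=m^{-1/2}\sum_a\sigma_i^a$. If $N^{-1}\sum_iU_i^2\ge1+w$, then $\sum_{a<b}R_{a,b}\ge mw/2$. The Cauchy--Schwarz inequality then gives $\sum_{a<b}R_{a,b}^2\ge w^2/2$.

For $m>1+w$, Cram\'er's theorem shows that this event has probability $e^{-NI_m+o(N)}$ under the uniform law, where
\[
I_m=\sup_{t\ge0}\big(t(1+w)-\log\Av e^{tU_1^2}\big).
\]
As $m\to\infty$, $\Av e^{tU_1^2}\to(1-2t)^{-1/2}$ for $0\le t<1/2$. By concavity, $I_m\to\frac12(w-\tau')$. By Stirling's formula and \eqref{E:w}, we can fix $m$ such that, for large $N$,
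\[
\E Y\ge\frac{(Nw^2/4-m^2)^p}{p!}\,e^{-NI_m+o(N)}\ge e^{N(\Lambda(\alpha')-\eps)} .
\]
By \eqref{E:L2} and \eqref{E:Omega}, we can then fix $t_0$ such that $\E[|Y|;\Omega]\ge\frac12\E Y$ for every $\delta>0$ and all large $N$.

\medskip
\noindent\textit{Step 2: the size of $Y$ on $\Omega$.} Let $\eta>0$. On $\Omega$ we have $\operatorname{Re}\log W\le(t_0+1)N$ for $|z|<\rho_\infty$. By the Borel--Carath\'eodory inequality, $|\log W|\le C(\eta,t_0)N$ for $|z|\le e^{-\eta/2}\rho_\infty$. We also have $|\log W|\le\delta N$ for $|z|<e^{-t_0/2}$.

If $\delta$ is small enough in terms of $\eta$ and $t_0$, Hadamard's three circles theorem gives $|\log W|\le\eta N$ for $|z|\le e^{-\eta}\rho_\infty$. Hence $|Y|\le\exp(m\eta N+2p\eta+p\tau_\infty)$ on $\Omega$. For small $\eta$, Step~1 yields
\begin{equation}\label{E:tilt}
\E\big[e^{\alpha'N\tau_\infty};\,\tau_\infty\le t_0\big]\ge e^{N(\Lambda(\alpha')-2\eps)} .
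\end{equation}

\medskip
\noindent\textit{Step 3: conclusion.} The function $t\mapsto\alpha't-I(t)$ is strictly concave on $[0,\infty)$, with its maximum at $\tau'$. By \eqref{E:laplace}, the event $|\tau_\infty-\tau'|\ge\tau'-\tau$ contributes at most $e^{N(\Lambda(\alpha')-c)+o(N)}$ to \eqref{E:tilt}. Here $c>0$ depends only on $\tau$ and $\tau'$. If $2\eps<c$, at least half of the expectation therefore comes from $\tau<\tau_\infty<2\tau'-\tau$. Consequently,
\[
\PP(\rho\le\beta)\ge\tfrac12\exp\Big(-N\big[I(\tau')+\alpha'(\tau'-\tau)+2\eps\big]\Big)
\]
for large $N$. Let $\eps\to0$ and then $\tau'\to\tau$.
\end{proof}

\end{document}
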